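\documentclass[10pt,onecolumn,twoside]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}_n}
\newcommand{\zeros}{\mathbf{0}_n}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\umax}{u_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\baselinestretch}{1.15}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Herd Immunity Level of Uncontrolled SIR Epidemics\\ over Reciprocal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective reproduction number of a well-mixed SIR epidemic reaches one when a fraction $1-1/R_0$ of the population has been infected. Heterogeneous contacts are widely expected to lower this fraction, on the evidence of separable mixing models and of simulations. We study the question for the deterministic network SIR model with reciprocal contacts, a common recovery rate, and a vanishing initial infection. We prove that, if the second largest eigenvalue of the next-generation matrix is at most one, then the uncontrolled epidemic reaches herd immunity after infecting at most $1-1/R_0$ of the population. Equality holds only for regular networks. The same bound holds under any constant and uniform reduction of the contact rates. The spectral condition is sharp: for every value of the second eigenvalue between one and $R_0$, the worst-case level is the whole final size of the well-mixed epidemic. Without reciprocity the worst-case level is one. The bound follows from a statement that needs no condition on the second eigenvalue: once more than $1-1/R_0$ of the population has been infected, at least one supercritical eigenvalue has become subcritical.
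\end{abstract}

\section{Introduction}

\subsection{Motivation and problem description}

The scalar susceptible-infected-recovered (SIR) model predicts both that an epidemic turns around and where it does so. Its effective reproduction number falls to one when the fraction ever infected equals the \emph{classical herd immunity level}
\[
h_C=1-1/R_0 .
\]
This prediction is useful because it relates two aggregate quantities, the basic reproduction number $R_0$ and the overall immune fraction, which can be estimated without knowing who meets whom.

Mei, Mohagheghi, Zampieri, and Bullo~\cite{MMZB} carry the first prediction over to networks. Their effective reproduction number $R(t)$ is the spectral radius of the next-generation matrix with rows scaled by the susceptible fractions. They show that it decreases and drops below one in finite time. Their analysis does not say how much of the population has been infected by then. We call that fraction the \emph{herd immunity level} of the epidemic and denote it by $h$.

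Two effects compete to determine $h$. Well-connected individuals are infected first, so that infection acts like targeted vaccination. On the other hand, one part of the network can overshoot its own threshold while another part is still supercritical. In this paper we determine, in terms of the two leading eigenvalues of the network, when $h\le h_C$ is guaranteed.

\subsection{Literature review}

The scalar theory is due to Kermack and McKendrick~\cite{KM}. Almeida et al.~\cite{ABNPV} study heterogeneous models with a continuum of traits, in which the herd immunity threshold is a set of susceptible profiles rather than a number. Bootsma et al.~\cite{BCDI} stress that the immune fraction at the threshold is therefore not determined by the model alone. We remove this ambiguity by letting the initial infection vanish.

Britton, Ball, and Trapman~\cite{BBT} and Gomes et al.~\cite{Gomes} drew wide attention to the gap between disease-induced and classical herd immunity. For a population structured by age and activity, with $R_0=2.5$, the first of these works computes a level of $43\%$ in place of $60\%$. That level is defined by running a uniformly mitigated epidemic to its end. For an uncontrolled epidemic with $R_0=3$ and a reciprocal contact matrix for Finland, Hiraoka et al.~\cite{Hiraoka} compute $54.1\%$ in place of $66.7\%$.

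The closest rigorous results concern separable mixing, that is, contact matrices of rank one. Montalb\'an et al.~\cite{MCG} obtain the level $1-R_0^{-1/(1+2c^2)}$ for gamma-distributed connectivity with coefficient of variation $c$; see also~\cite{BCDI}. Alutto et al.~\cite{ACCF} analyze the transient behavior of the rank-one network model. In this setting all susceptible fractions are explicit functions of one scalar, and no such reduction is available for a general matrix.

There is also evidence in the opposite direction. Ball et al.~\cite{BCNS} show that household structure can raise the disease-induced level above the classical one. Hiraoka et al.~\cite{Hiraoka} find a similar effect, caused by the localization of immunity, in stochastic network models. Finally, Delmas et al.~\cite{DDZ} relate the subdominant eigenvalues to convexity and concavity of the reproduction number as a function of the susceptible profile. Their results do not concern the profile that an epidemic selects. We know of no earlier proof of $h\le h_C$ for uncontrolled epidemics on a general class of non-separable networks.

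\subsection{Statement of Contribution}

We consider strongly connected networks with reciprocal contacts, a class that includes all connected undirected weighted graphs. The recovery rate is common to all nodes, and the initial infection tends to zero while the network stays fixed. Let $R_0=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of the next-generation matrix, with $R_0>1$.

First, we prove that on every such network the number of eigenvalues above one has decreased once the fraction ever infected exceeds $h_C$ (Theorem~\ref{thm:general}).

Second, we deduce that $h\le h_C$ whenever $\lambda_2\le1$, with equality exactly for regular networks (Theorem~\ref{thm:below}). There is no restriction on the size or rank of the matrix, on its degrees, or on its negative eigenvalues. The result allows any constant and uniform mitigation. Under the same assumptions it therefore also bounds the level defined in~\cite{BBT}.

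Third, we show that the worst case is discontinuous at $\lambda_2=1$ (Theorem~\ref{thm:above}). For every prescribed $\lambda_2\in(1,R_0)$, the supremum of $h$ is the final size of the scalar epidemic. For $R_0=2.5$ the worst case thus jumps from $60\%$ to about $89\%$. Without reciprocity the supremum is $100\%$, even among matrices of rank one.

The proof combines a family of Lyapunov functions, which compare each node with the scalar epidemic, with an explicit inequality in two variables.

\subsection{Organization}

Section~\ref{sec:setup} fixes the model and the notation. Section~\ref{sec:seed} defines the herd immunity level, and Section~\ref{sec:main} contains the main theorems. The two inequalities on which they rest are proved in Sections~\ref{sec:lyap} and~\ref{sec:point}. Section~\ref{sec:conclusion} concludes.

\section{Model Set-Up and Notations}\label{sec:setup}

\emph{a) Contact Network:} The network has $n\ge2$ nodes and an irreducible adjacency matrix $A\in\real_{\ge0}^{n\times n}$. Node $i$ holds a fraction $\pi_i>0$ of the population, with $\sum_i\pi_i=1$. The network is \emph{reciprocal} if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. For $\pi_i=1/n$ this means that $A$ is symmetric. The network is \emph{regular} if all row sums of $A$ are equal.

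Given an infection rate $\beta$ and a recovery rate $\gamma$, the next-generation matrix is $K=\beta A/\gamma$. We assume that its spectral radius $R_0=\rho(K)$ exceeds one, and we let $\umax$ and $\vmax$ be positive right and left eigenvectors for $R_0$. For a reciprocal network, $K$ is self-adjoint with respect to $\ip{y}{y'}=\sum_i\pi_iy_iy_i'$, and its eigenvalues are $R_0=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$.

\emph{b) Node States and Dynamics:} Let $s_i$, $x_i$, and $r_i$ be the susceptible, infected, and recovered fractions at node $i$. With $1/\gamma$ as the unit of time, the model is
\begin{equation}\label{eq:SIR}
\dot s=-\alpha\diag(s)Kx,\qquad \dot x=\alpha\diag(s)Kx-x,\qquad \dot r=x .
\end{equation}
The constant $\alpha\in(1/R_0,1]$ is a \emph{mitigation factor}, and $\alpha=1$ gives the uncontrolled epidemic. We set
\[
\bar s(t)=\sum\nolimits_i\pi_is_i(t),\qquad R(t)=\rho\big(\diag(s(t))K\big).
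\]
The definition of $R(t)$ does not include the factor $\alpha$. Thus $R(t)\le1$ means that the population has herd immunity even if the mitigation is lifted at time $t$. For a reciprocal network, $\diag(s(t))K$ is self-adjoint with respect to $\ip{\cdot}{\diag(s(t))^{-1}\cdot}$, and we write its eigenvalues as $R(t)=\lambda_1(t)\ge\dots\ge\lambda_n(t)$. Values at $t=\infty$ are limits.

\emph{c) Frequently Used Notations:} Vector inequalities are entrywise. We write $x>\zeros$ if $x\ge\zeros$ and $x\ne\zeros$, and $x\gg\zeros$ if every entry is positive. Scalar functions act on vectors entry by entry. For $u>0$, let
\[
z(u)=1-\ex^{-u},\qquad f(u)=\frac{z(u)}{u},\qquad \zeta(u)=\frac{u}{z(u)}-1,\qquad \eta(u)=1-\frac{u}{\ex^u-1}=-\frac{uf'(u)}{f(u)} .
\]
The function $f(u)=\int_0^1\ex^{-cu}\,dc$ is convex and decreases from $1$ to $0$. We use three further elementary facts.
\begin{itemize}
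\item[(F1)] We have $\zeta+\eta=u$, and $\zeta-\eta=u\coth(u/2)-2$ is positive and increasing. Hence $\eta<u/2<\zeta$ and $\zeta'\ge1/2$.
\item[(F2)] We have $\eta=\sum_{j\ge1}z^j/(j(j+1))$. Hence $\eta\ge z/2$, and $\eta$ is an increasing convex function of $z$ with derivative $\zeta/z$.
\item[(F3)] With $N=\ex^u-1$, we have $\zeta=\int_0^1\log(1+cN)\,dc$. Hence $\zeta$ is an increasing concave function of $N$, the ratio $\zeta/N$ is decreasing, and $N/2-N^2/6\le\zeta\le N/2$.
\end{itemize}

\section{Outbreaks from a Vanishing Initial Infection}\label{sec:seed}

\subsection{Scalar SIR model}

For a single population with $\alpha=1$ and a vanishing initial infection, the model reduces to
\begin{equation}\label{eq:scalar}
\dot r=z(R_0r)-r,\qquad s=\ex^{-R_0r}.
\end{equation}
Here $R(t)=R_0s(t)$ equals one when $1-s=h_C$. The epidemic continues beyond this point up to its final size $Z(R_0)>h_C$, which is the positive solution of $Z=z(R_0Z)$.

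\subsection{Network SIR model}

We recall the following facts from~\cite[Section~5.2]{MMZB}. Suppose that $s(0)\gg\zeros$ and $x(0)>\zeros$ in~\eqref{eq:SIR}. Then $s(t),x(t)\gg\zeros$ for $t>0$, and $x(t)\to\zeros$. The function $R(t)$ is strictly decreasing and eventually satisfies $\alpha R(t)<1$. Finally, each quantity $s_i\ex^{\alpha(Kr)_i}$ is constant in time.

By analogy with~\eqref{eq:scalar}, an \emph{outbreak trajectory} is a solution on all of $\real$ of
\begin{equation}\label{eq:outbreak}
\dot r=F(r):=z(\alpha Kr)-r,\qquad\text{with}\quad \dot r\gg\zeros\quad\text{and}\quad\lim_{t\to-\infty}r(t)=\zeros .
\end{equation}
It defines a solution of~\eqref{eq:SIR} through $s=\ex^{-\alpha Kr}$ and $x=\dot r$. The next lemma is of a classical kind (see Diekmann~\cite{Diekmann} for one population) and does not need reciprocity.

\begin{lemma}[Outbreak trajectory]\label{lem:outbreak}
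For irreducible $K$ and $\alpha R_0>1$, the following statements hold:
\begin{enumerate}
\item\label{it:direction} along an outbreak trajectory, the direction of $r(t)$ tends to that of $\umax$ as $t\to-\infty$;
\item\label{it:unique} an outbreak trajectory exists and is unique up to a shift of time;
\item\label{it:limit} the solutions of~\eqref{eq:SIR} starting at $(\ones-x_0,x_0,\zeros)$, with $x_0>\zeros$, converge to it as $x_0\to\zeros$, locally uniformly after suitable shifts of time.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:direction} The vector $x$ solves a linear equation whose matrix is bounded and tends to $\alpha K-I_n$ as $t\to-\infty$. Hence the functions $x(t_0+\cdot)/\vmax^\top x(t_0)$ are locally relatively compact. Each of their limits $\hat x$, as $t_0\to-\infty$, is a nonnegative solution on $\real$ of $\dot{\hat x}=(\alpha K-I_n)\hat x$. The vector $\ex^{-(\alpha R_0-1)t}\hat x(t)$ is nonnegative and has product one with $\vmax^\top$, so it is bounded on $\real$. All eigenvalues of $K$ other than the simple eigenvalue $R_0$ have real part below $R_0$. Therefore $\hat x$ is a multiple of $\umax$. The direction of $x(t)$ thus converges as claimed, and so does that of $r(t)=\int_{-\infty}^tx$.

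\ref{it:unique} and~\ref{it:limit} We begin with uniqueness. Let $r$ and $\tilde r$ be outbreak trajectories, and fix $t\in\real$ and $c>1$. By~\ref{it:direction} there are $t_0<t$ and $\tilde t_0$ such that $c^{-1}r(t_0)\le\tilde r(\tilde t_0)\le c\,r(t_0)$. The field $F$ is cooperative, and $F(cr)\le cF(r)$ for $r\ge\zeros$. By Kamke's comparison principle~\cite{Smith}, both inequalities persist forward in time. Letting $c\downarrow1$, we find that $r(t)$ lies in the closure of the orbit of $\tilde r$. This closure consists of the orbit and two equilibria, so $r(t)$ lies on the orbit.

For a solution as in~\ref{it:limit}, the conserved quantities give $s=\diag(\ones-x_0)\ex^{-\alpha Kr}$, and $\dot r=\ones-s-r$. Let $B=\{r\ge\zeros\mid\vmax^\top r\le\delta\}$. Since $\vmax^\top F(r)=(\alpha R_0-1)\vmax^\top r+O(|r|^2)$, we can fix $\delta>0$ so small that $\zeros$ is the only zero of $F$ in $B$. We may also assume that $\alpha\rho(\diag(s)K)>1$ for all $r\in B$ and all small $x_0$. By the facts recalled above, the solution then leaves $B$. Its exit time tends to infinity as $x_0\to\zeros$.

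Shift the exit time to zero. By the Arzel\`a--Ascoli Theorem, any sequence $x_0\to\zeros$ has a subsequence along which the shifted solutions converge to a nondecreasing solution of $\dot r=F(r)$ on $\real$, with $\vmax^\top r(0)=\delta$. Its limit at $-\infty$ is a zero of $F$ in $B$, hence $\zeros$. Its derivative is a nonzero nonnegative solution on $\real$ of a linear equation with an irreducible Metzler matrix, so $\dot r\gg\zeros$. The limit is therefore an outbreak trajectory, and by uniqueness it does not depend on the subsequence.
\end{proof}

Along the outbreak trajectory with $\alpha=1$, there is exactly one time $\tau$ with $R(\tau)=1$. We define the \emph{herd immunity level} by
\[
h=1-\bar s(\tau).
\]
By Lemma~\ref{lem:outbreak}\ref{it:limit} and the strict monotonicity of $R(t)$, the fraction ever infected at the threshold time of a seeded epidemic tends to $h$ as $x_0\to\zeros$, wherever the initial infection is placed.

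\section{Herd Immunity in the Network SIR Model}\label{sec:main}

\subsection{Arbitrary reciprocal networks}

\begin{theorem}[Loss of a supercritical eigenvalue]\label{thm:general}
Consider the outbreak trajectory on a reciprocal network, with $\alpha\in(1/R_0,1]$. Let $\kappa\ge1$ be the number of eigenvalues of $K$ greater than one, counted with multiplicity. For every $t\in(-\infty,\infty]$, the following statements hold:
\begin{enumerate}
\item\label{it:index} if $\bar s(t)\le1/R_0$, then $\lambda_\kappa(t)\le1$, and this inequality is strict unless the network is regular and $s(t)=\ones/R_0$;
\item\label{it:interlace} if $\alpha=1$ and $1\le j<n$, then $\lambda_j(t)\le\max\{R_0\bar s(t),\lambda_{j+1}\}$, provided that the right-hand side is at most one.
\end{enumerate}
\end{theorem}

Statement~\ref{it:interlace} with $j=1$ is a network counterpart of the scalar identity $R(t)=R_0s(t)$.

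The proof uses the variables
\[
y=\alpha r,\qquad u=Ky=-\log s .
\]
On a regular network every pair $(y_i,u_i)$ lies on the \emph{diagonal} $u=R_0y$. We measure the signed deviation from the diagonal as follows. For $k\in(0,R_0)$, let $W(k)>0$ be the solution of $R_0f(W)=k$; it is a decreasing function of $k$. Call $\varphi:(0,\infty)\to[0,\infty)$ a \emph{weight} if it is bounded and nonincreasing. On the set
\[
\mathcal D=\{(y,u)\in(0,\infty)^2\mid 1\le z(u)/y<R_0\},
\]
define the oriented integral
\begin{equation}\label{eq:V}
V_\varphi(y,u)=R_0^2\,y\int_{R_0y}^{u}\frac{\varphi(w)}{w^2}\,dv,\qquad\text{where } w=W\big(z(v)/y\big).
\end{equation}

\begin{lemma}[Comparison inequality]\label{lem:lyap}
Under the assumptions of Theorem~\ref{thm:general}, for every $t\in(-\infty,\infty]$, all pairs $(y_i(t),u_i(t))$ lie in $\mathcal D$, and every weight $\varphi$ satisfies
\[
\sum\nolimits_i\pi_iV_\varphi\big(y_i(t),u_i(t)\big)\le0 .
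\]
\end{lemma}

\begin{lemma}[Single-node inequality]\label{lem:point}
Let $R_0>1$ and $a=\log R_0$. There exists a weight $\varphi$ such that, for all $(y,u)\in\mathcal D$,
\begin{equation}\label{eq:point}
\frac{(u-y)^2}{\ex^u-1}-y(u-y)\;\le\;a^2\Big(\ex^{-u}-\frac1{R_0}\Big)+\frac{a^2}{R_0}\,V_\varphi(y,u),
\end{equation}
with equality only at $(y,u)=(a/R_0,a)$.
\end{lemma}

These lemmas are proved in Sections~\ref{sec:lyap} and~\ref{sec:point}. The step from them to the theorem uses $y$ as a test vector, in the spirit of Temple's eigenvalue bound~\cite{Temple}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\ref{it:index} Suppose first that $(y_i,u_i)=(a/R_0,a)$ for all $i$. Then $u=Ky$ shows that the network is regular. Moreover $s=\ones/R_0$, and so $\lambda_\kappa(t)=\lambda_\kappa/R_0\le1$.

In all other cases, we average~\eqref{eq:point} over the nodes and use Lemma~\ref{lem:lyap} and $\bar s\le1/R_0$. With $Q=K-I_n$ and the positive diagonal matrix $\Delta=\diag(s)^{-1}-I_n$, we obtain
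\begin{equation}\label{eq:temple}
\ip{Qy}{\Delta^{-1}Qy}<\ip{y}{Qy}.
\end{equation}
Assume, by contradiction, that $\lambda_\kappa(t)\ge1$. Let $\mathcal F$ be the span of the first $\kappa$ eigenvectors of $\diag(s)K$. Every $v\in\mathcal F$ satisfies $\ip{v}{Kv}\ge\ip{v}{\diag(s)^{-1}v}$, that is, $\ip{v}{Qv}\ge\ip{v}{\Delta v}$. For $v\in\mathcal F$ and $c\in\real$, put $\tilde v=v+c\Delta^{-1}Qy$. Then
\begin{align*}
\ip{v+cy}{Q(v+cy)}&\ge\ip{v}{\Delta v}+2c\ip{v}{Qy}+c^2\ip{y}{Qy}\\
&=\ip{\tilde v}{\Delta\tilde v}+c^2\big(\ip{y}{Qy}-\ip{Qy}{\Delta^{-1}Qy}\big).
\end{align*}
By~\eqref{eq:temple}, this is positive unless $v=\zeros$ and $c=0$. Hence $\mathcal F+\real y$ has dimension $\kappa+1$, and $Q$ is positive definite on it. This is impossible, because $Q$ has exactly $\kappa$ positive eigenvalues.

\ref{it:interlace} Let $\varrho\in(0,1]$ be the right-hand side. The given trajectory is also the outbreak trajectory of the matrix $K/\varrho$ with mitigation factor $\varrho$. This matrix has at most $j$ eigenvalues greater than one. Its spectral radius is $R_0/\varrho$, and $\bar s(t)\le\varrho/R_0$. Statement~\ref{it:index} gives $\lambda_j(t)/\varrho\le1$.
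\end{proof}

\subsection{Second eigenvalue at or below the threshold}

\begin{theorem}[Herd immunity level: $\lambda_2\le1$]\label{thm:below}
Consider a reciprocal network with $R_0>1\ge\lambda_2$. The following statements hold:
\begin{enumerate}
\item\label{it:h} the uncontrolled epidemic satisfies
\[
h\le1-1/R_0,
\]
with equality if and only if the network is regular;
\item\label{it:lift} for every $\alpha\in(1/R_0,1]$, the outbreak trajectory satisfies $R(t)\le1$ whenever $1-\bar s(t)\ge1-1/R_0$;
\item\label{it:BBT} if $\alpha$ is such that the outbreak trajectory ends with $R(\infty)=1$, then its final size $1-\bar s(\infty)$ is at most $1-1/R_0$, with equality if and only if the network is regular.
\end{enumerate}
\end{theorem}

The final size in~\ref{it:BBT} is the disease-induced level of Britton et al.~\cite{BBT}. As they note, it does not depend on the distributions of the latent and infectious periods. Reciprocal separable mixing is the special case $\lambda_2=\dots=\lambda_n=0$.

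\begin{proof}
Here $\kappa=1$, so~\ref{it:lift} is Theorem~\ref{thm:general}\ref{it:index}. Suppose that $R(t)=1$ at some $t\in(-\infty,\infty]$. If the network is not regular, the strict form of that statement gives $\bar s(t)>1/R_0$. If it is regular, then by uniqueness the outbreak trajectory has equal entries, so that $R(t)=R_0\bar s(t)$ and $\bar s(t)=1/R_0$. Taking $t=\tau$ proves~\ref{it:h}, and taking $t=\infty$ proves~\ref{it:BBT}.
\end{proof}

\subsection{Second eigenvalue above the threshold}

\begin{theorem}[Sharpness of the assumptions]\label{thm:above}
Fix $R_0>1$. The following statements hold:
\begin{enumerate}
\item\label{it:upper} every reciprocal network with this $R_0$ satisfies $h<Z(R_0)$;
\item\label{it:jump} for every $\nu\in(1,R_0)$, the supremum of $h$ over reciprocal networks with $\lambda_1=R_0$ and $\lambda_2=\nu$ equals $Z(R_0)$, even if only symmetric matrices with $\pi_i=1/n$ are allowed;
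\item\label{it:directed} without reciprocity, the supremum of $h$ over positive rank-one matrices with spectral radius $R_0$, with $\pi_i=1/n$, equals one.
\end{enumerate}
\end{theorem}

Statement~\ref{it:upper} is an elementary comparison of final sizes; see Andreasen~\cite{Andreasen} for the case of proportionate mixing.

\begin{proof}
\ref{it:upper} The vector $r=r(\infty)$ satisfies $r=z(Kr)$. The function $c\mapsto z(\sqrt c)^2$ is concave, since its derivative $f(\sqrt c)\ex^{-\sqrt c}$ is decreasing. In the norm of $\ip{\cdot}{\cdot}$, Jensen's inequality gives $\|r\|\le z(\|Kr\|)\le z(R_0\|r\|)$. Hence $h<\ip{\ones}{r}\le\|r\|\le Z(R_0)$.

\ref{it:jump} Take two nodes, $\chi=(1,\epsilon)^\top$, and
\[
K=\nu I_2+(R_0-\nu)\,\chi\chi^\top\diag(\pi)/\ip{\chi}{\chi}.
\]
This matrix is positive and reciprocal, has eigenvalues $R_0$ and $\nu$, and tends to $\diag(R_0,\nu)$ as $\epsilon\to0$. Fix $\nu'\in(\nu,R_0)$. Choose $\delta\in(0,Z(R_0))$ such that $z(K_{11}c)\ge\nu'c$ for $0\le c\le\delta$ and all small $\epsilon$. While $r_1\le\delta$ we have $\dot r_1\ge(\nu'-1)r_1$, so we can shift time to make $r_1(0)=\delta$. For $t\le0$,
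\[
\frac{d}{dt}\frac{r_2}{r_1}\le K_{21}-(\nu'-K_{22})\frac{r_2}{r_1}.
\]
The ratio $r_2/r_1$ is bounded as $t\to-\infty$ by Lemma~\ref{lem:outbreak}\ref{it:direction}. Therefore $r_2(0)\le\delta K_{21}/(\nu'-K_{22})$, which tends to zero with $\epsilon$.

Now fix $T>0$. By continuous dependence, $s_2(T)\to1$, and $r_1(T)$ tends to the value at time $T$ of the solution of~\eqref{eq:scalar} starting at $\delta$. Since $R(T)\ge K_{22}s_2(T)\to\nu>1$, we have $\tau>T$ and $h\ge\pi_1r_1(T)$ for small $\epsilon$. Letting $T\to\infty$ gives $\liminf_{\epsilon\to0}h\ge\pi_1Z(R_0)$.

Finally, take $\pi_1=1-1/n$ and replace node $1$ by $n-1$ identical nodes, dividing the corresponding columns of the matrix by $n-1$. The new matrix is symmetric, its additional eigenvalues are zero, and $h$ is unchanged. Letting $n\to\infty$ and using~\ref{it:upper} proves the claim.

\ref{it:directed} Let $K=cd^\top$, where $c=(1,n,\dots,n)^\top$, $d_1=(R_0+1)/2$, and $d_j=(R_0-1)/(2n(n-1))$ for $j\ge2$. Then $\rho(K)=d^\top c=R_0$, and $s_j=s_1^{\,n}$ for $j\ge2$. Since $R(t)\ge d_1s_1(t)$, we have $s_1(\tau)\le1/d_1<1$. Hence $h\ge(1-1/n)(1-d_1^{-n})$, which tends to one.
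\end{proof}

\section{Proof of the Comparison Inequality}\label{sec:lyap}

We construct a Lyapunov function whose derivative has two parts. One is a Dirichlet form, and its sign comes from reciprocity. The other has a sign at each node separately.

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Set $m_i=u_i/y_i$, $k_i=z(u_i)/y_i=m_if(u_i)$, and $q_i=\dot y_i/y_i$. By~\eqref{eq:outbreak},
\[
q_i=\alpha k_i-1>0,\qquad \dot u_i=\sum\nolimits_jK_{ij}y_jq_j .
\]
By Lemma~\ref{lem:outbreak}\ref{it:direction}, both $m_i$ and $k_i$ tend to $R_0$ as $t\to-\infty$.

\emph{Step 1: The states lie in $\mathcal D$.} We have $k_i>1/\alpha\ge1$. The ratio $\dot u_i/u_i$ is a weighted average of the $q_j$. At an index that maximizes $k_i$, and hence $q_i$, it follows that
\[
\dot k_i/k_i=\big(1-\eta(u_i)\big)\dot u_i/u_i-q_i\le-\eta(u_i)q_i<0 .
\]
Thus $\max_ik_i$ is strictly decreasing, and $k_i<R_0$ at all times. At $t=\infty$ we have $k_i=1/\alpha\in[1,R_0)$.

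\emph{Step 2: The Lyapunov function.} Fix a finite time $T$, a number $\Lambda>R_0$, and a weight $\varphi$ of class $C^1$. Let $\Phi$ be the forward flow on $(0,\infty)$ of the scalar epidemic
\[
\dot w=\big(\alpha\Lambda f(w)-1\big)w .
\]
For $t\le T$, put $\varphi_t=\varphi\circ\Phi_{T-t}$. The flow preserves order, so each $\varphi_t$ is a weight. Along any positive differentiable curve $w(t)$,
\begin{equation}\label{eq:transport}
\frac{d}{dt}\varphi_t(w)=w\,\varphi_t'(w)\Big(\frac{\dot w}{w}-\big(\alpha\Lambda f(w)-1\big)\Big).
\end{equation}
For $\mu$ between $\Lambda$ and $m_i$, define $w=w_i(t,\mu)$ by
\begin{equation}\label{eq:w}
\Lambda f(w)=\mu f(\mu y_i)=z(\mu y_i)/y_i .
\end{equation}
The right-hand side increases with $\mu$ and is below $\Lambda$ at both endpoints, so $w$ is well defined and smooth. Let
\[
U(t)=\sum_i\pi_i\int_\Lambda^{m_i}\Big(\frac{\Lambda y_i}{w}\Big)^2\varphi_t(w)\,d\mu .
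\]
Steps 3 and 4 show that $\dot U\le0$ for $t\le T$.

\emph{Step 3: Variation of the endpoints.} Let $G_i$ be the value of $\Lambda^2\varphi_t(w)/w^2$ at $\mu=m_i$. There $\Lambda f(w)=k_i$. Hence $G_i$ is a nondecreasing function of $q_i$, and this function is the same for all nodes. Moreover, $y_i^2\dot m_i=\sum_jK_{ij}y_iy_j(q_j-q_i)$. By reciprocity, the contribution of the endpoints to $\dot U$ is
\[
\sum_i\pi_iG_iy_i^2\dot m_i=-\frac12\sum_{i,j}\pi_iK_{ij}y_iy_j(G_j-G_i)(q_j-q_i)\le0 .
\]

\emph{Step 4: Variation of the integrand.} Differentiating~\eqref{eq:w} at fixed $\mu$ gives
\[
\frac{\dot w}{w}=\frac{\eta(\mu y_i)}{\eta(w)}\,q_i .
\]
Suppose that $\Lambda<\mu<m_i$. Since $\mu>\Lambda$, equation~\eqref{eq:w} gives $w<\mu y_i$. Since $\mu<m_i$, it also gives $\Lambda f(w)<k_i$. As $\eta$ is increasing and $q_i>0$, we obtain
\[
\dot w/w\ \ge\ q_i\ \ge\ \alpha\Lambda f(w)-1 .
\]
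Therefore $y_i/w$ and, by~\eqref{eq:transport}, $\varphi_t(w)$ have nonpositive time derivatives, and so does the integrand. If $m_i<\mu<\Lambda$, all these inequalities are reversed, and so is the orientation of the integral. In both cases the contribution to $\dot U$ is nonpositive.

\emph{Step 5: Conclusion.} For sufficiently negative $t$ we have $m_i<\Lambda$ for all $i$, so $U(t)\le0$. Hence $U(T)\le0$. Letting $\Lambda\downarrow R_0$ and substituting $v=\mu y_i$, we obtain the claim at time $T$. The case $T=\infty$ follows by continuity. Finally, any weight is the limit, outside a countable set, of uniformly bounded $C^1$ weights. In~\eqref{eq:V}, $w$ is strictly monotone in $v$ and bounded away from zero. Dominated convergence therefore extends the claim to all weights.
\end{proof}

\section{Proof of the Single-Node Inequality}\label{sec:point}

In this section all variables are scalars. We write $R=R_0=\ex^a$, $s_*=1/R$, and $z_*=1-s_*$. At a point $(y,u)$ we put $s=\ex^{-u}$, $z=z(u)$, $N=\ex^u-1$, and
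\[
k=z/y,\qquad p=1-1/k,\qquad \xi=(u-y)/z=p+\zeta(u).
\]
On $\mathcal D$ we have $0\le p<1$. Let
\begin{equation}\label{eq:E}
E(y,u)=\frac{(u-y)^2}{N}-y(u-y)+a^2(s_*-s)=z\big(p+\zeta(u)\big)\big(p-\eta(u)\big)+a^2(s_*-s).
\end{equation}
We must find a weight such that $H:=E-s_*a^2V_\varphi$ is negative on $\mathcal D$, except at $(a/R,a)$. The idea is to match the $u$-derivatives of $E$ and $s_*a^2V_\varphi$ on the diagonal, as far as a nonincreasing $\varphi$ allows.

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Differentiation gives
\begin{equation}\label{eq:dE}
\partial_yE=\frac2k-u\coth\frac u2,\qquad \partial_uE=s\big(a^2+\xi(2-\xi)\big)-y .
\end{equation}
By (F1), $\partial_yE<0$ whenever $k\ge1$. For $w>0$, define
\[
\theta(w)=\frac{z(w)}{z_*},\qquad g(w)=\frac{w}{a\,\theta(w)}=\frac{f(a)}{f(w)},\qquad \omega(w)=\theta(w)g(w)^2 .
\]
These three functions are strictly increasing and equal to one at $w=a$. At the diagonal point $(y,u)=(w/R,w)$ we have $\xi=ag$, and
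\begin{equation}\label{eq:diag}
E=-a^2z_*(1-\theta)(1-\omega),\qquad y\,\partial_uE=s_*a^2\psi(w),
\end{equation}
where
\[
\psi(w)=(1-g^2)\,w\ex^{-w}+g^2\theta\,(1+\ex^{-w}-\theta).
\]
In particular, $E<0$ on the diagonal, except at $w=a$, where $E=0$.

\emph{Step 1: The function $\psi$.} Let $\ell=\min\{a,1\}$. We claim that:
\begin{itemize}
\item[(a)] $\psi'(w)<0$ whenever $w\ge a$ and $\psi(w)\ge0$;
\item[(b)] $\psi$ is positive and bounded on $(0,a]$, and nonincreasing on $[\ell,a]$;
\item[(c)] $\psi(w')-\psi(w)\le3\big(1-\theta(w)\big)\big(1-\omega(w)\big)$ for $0<w\le w'\le a$.
\end{itemize}
From $\theta'/\theta=(1-\eta)/w$ and $g'/g=\eta/w$ we obtain
\begin{equation}\label{eq:dpsi}
\psi'=(1-g^2)(1-w)\ex^{-w}+\frac{2g^2\theta(1-\theta)}{w}-2g^2\ex^{-w}\Big(\theta\Big(1-\frac\eta w\Big)+\eta\Big).
\end{equation}
By (F1), the third term, with its sign, is at most $-g^2\ex^{-w}(\theta+2\eta)$.

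In case (a) we have $g,\theta\ge1$, so the second term is nonpositive. The first term is at most $(g^2-1)w\ex^{-w}$, which is at most $g^2\theta\ex^{-w}$ because $\psi\ge0$. This proves (a).

On $(0,a]$ we have $g,\theta\le1$. Thus $\psi$ is a convex combination of two positive bounded functions. If $1\le w\le a$, the first term of~\eqref{eq:dpsi} is nonpositive. Also $1/2<z(w)\le\theta$, so $\theta(1-\theta)\le z(w)\ex^{-w}$. By (F2), $\theta+2\eta\ge2z(w)$. The last two terms of~\eqref{eq:dpsi} therefore have a nonpositive sum, which proves (b).

For (c), we drop the third term and use $\omega\le g^2$ and $\omega'=\omega(1+\eta)/w$. This gives
\[
\psi'\le(1-\omega)\ex^{-w}+2(1-\theta)\omega'=z_*(1-\omega)\theta'+2(1-\theta)\omega'\qquad\text{on }(0,a].
\]
The right-hand side is nonnegative, and its integral over $[w,a]$ is at most $(z_*+2)(1-\theta(w))(1-\omega(w))$.

\emph{Step 2: The weight.} The value of $p$ on the diagonal is $P(w)=z_*-s_*\zeta(w)$. It satisfies $P(a)=\eta(a)$ and decreases to $-\infty$. Let $w_1$ be the smallest $w>a$ at which
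\begin{equation}\label{eq:cut}
\psi(w)=0\qquad\text{or}\qquad P(w)=\eta(a)-a/14 .
\end{equation}
Define
\[
\varphi(w)=\max_{w\le w'\le w_1}\psi(w')\quad\text{for }w\le w_1,\qquad \varphi(w)=0\quad\text{for }w>w_1 .
\]
By Step 1, $\psi\ge0$ on $(0,w_1]$, the function $\varphi$ is a weight, and $\varphi=\psi$ on $[\ell,w_1]$. Put $y_1=w_1/R$ and $k_1=Rf(w_1)$. We claim that
\begin{equation}\label{eq:y1}
y_1\le\frac{5\ell}{4+5\ell}\qquad\text{and}\qquad k_1>1 .
\end{equation}

Suppose first that $a\le1$. By (F1), $s_*(w_1-a)/2\le P(a)-P(w_1)\le a/14$, so that $y_1\le a(\ex^{-a}+1/7)$. The first claim thus follows from $(a+4/5)(\ex^{-a}+1/7)\le1$. Using $\ex^a\ge1+a+a^2/2$, this reduces to $6-18a+21a^2-5a^3\ge0$. That polynomial is at least $6-18a+16a^2$, which has negative discriminant and is positive. Next, $z_*\ge(1-1/\ex)a$ by concavity. Hence $P(w_1)\ge z_*/2-a/14>0$ by (F2), which means that $k_1>1$.

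Suppose now that $a>1$. At $(y_1,w_1)$ we have $\partial_uE\ge0$ and $\xi\ge a>1$, so~\eqref{eq:dE} gives $y_1\le2a\ex^{-w_1}$. Multiplying by $y_1=w_1\ex^{-a}$, we get $y_1^2\le2(a\ex^{-a})(w_1\ex^{-w_1})\le2\ex^{-2}$. Thus $y_1<5/9<z(1)<z(w_1)$, which proves~\eqref{eq:y1}.

\emph{Step 3: The region $k\ge k_1$.} Let $\Gamma(k,u)$ be the value of $y^{-1}\partial_uE$ at $y=z(u)/k$. By~\eqref{eq:dE},
\[
\Gamma(k,u)+1=k\cdot\frac{\zeta}{N}\cdot\frac{a^2+(p+\zeta)(2-p-\zeta)}{\zeta}.
\]
Fix $k\in[k_1,R)$. The numerator of the last factor is concave in $\zeta$ and positive at $\zeta=0$, so this factor is strictly decreasing in $u$. The factor $\zeta/N$ is positive and decreasing by (F3). Hence $\Gamma(k,\cdot)+1$ decreases strictly as long as it is positive, and it stays nonpositive afterwards.

Let $w=W(k)\le w_1$. By~\eqref{eq:diag}, $\Gamma(k,w)=Ra^2\psi(w)/w^2\ge0$. It follows that $\Gamma(k,u)-\Gamma(k,w)$ has the sign of $w-u$. Since $Rf(w)=(u/y)f(u)$, this is the sign of $Ry-u$. By~\eqref{eq:V}, for $k>k_1$ we have
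\begin{equation}\label{eq:dH}
\partial_uH=y\big(\Gamma(k,u)-\Gamma(k,w)\big)-Ra^2y\,\frac{\varphi(w)-\psi(w)}{w^2},
\end{equation}
whereas $\partial_uH=\partial_uE$ for $k<k_1$.

\emph{Step 4: If $1\le k\le k_1$ and $u\ge w_1$, then $E<0$.} Suppose that $\psi(w_1)=0$. By Step 3, $\partial_uE\le0$ along the curve $k=k_1$, $u\ge w_1$. On this curve $y$ increases with $u$, and $\partial_yE<0$. Hence $E\le E(y_1,w_1)<0$ on the curve. Points with $1\le k<k_1$ are reached from it by increasing $y$, which lowers $E$ further.

Otherwise, the second alternative in~\eqref{eq:cut} holds, so that $0\le p\le\eta(a)-a/14$. Put $d=\eta(u)-p$ and $\theta=\theta(u)$. By (F2) and (F1), $\eta(u)-\eta(a)\ge(\theta-1)\zeta(a)\ge a(\theta-1)/2$. Therefore
\[
\frac a2\Big(\theta-\frac67\Big)\le d\le\frac u2 .
\]
The function $d\mapsto d(u-d)$ increases on $[0,u/2]$, and $u\ge a\theta$. Hence $d(u-d)\ge a^2(\theta^2-36/49)/4$. By~\eqref{eq:E},
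\[
E=a^2z_*(\theta-1)-z_*\theta\,d(u-d)\le-\frac{a^2z_*}{4}\Big(\theta^3+4-\frac{232}{49}\theta\Big).
\]
This is negative, because $\theta^3+2+2\ge3\cdot4^{1/3}\theta$ and $3\cdot4^{1/3}>19/4>232/49$.

\emph{Step 5: If $y\le y_1$, $k\ge1$, and $u\le Ry$, then $\partial_uE\ge0$.} Fix $y$, so that $u$ ranges over $[u_0,Ry]$, where $z(u_0)=y$. By (F3), $\xi=1+\zeta-y-y/N$ is increasing and concave in $N$. Hence $N$ is convex in $\xi$, and
\[
\ex^u\partial_uE=a^2+\xi(2-\xi)-y(1+N)
\]
is concave in $\xi$. It suffices to check the two endpoints. At $u=Ry$ the claim is $\psi(Ry)\ge0$, which holds since $Ry\le w_1$. At $u=u_0$ we have $\xi=\zeta$ and $y(1+N)=N$, and~\eqref{eq:y1} gives $N=y/(1-y)\le5a/4$. By (F3),
\[
a^2+2\zeta-\zeta^2-N\ge a^2-\tfrac7{12}N^2\ge\big(1-\tfrac{175}{192}\big)a^2>0 .
\]

\emph{Step 6: Points with $u>Ry$.} On the diagonal $V_\varphi=0$, so the lemma holds there by~\eqref{eq:diag}. Let $(y,u)\in\mathcal D$ with $u>Ry$. Note that $k$ increases with $u$ at fixed $y$. By~\eqref{eq:dH}, $H$ is strictly decreasing in $u$ wherever $u>Ry$ and $k>k_1$.

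If $y\le y_1$, then $k\ge k_1$ already on the diagonal, and so $H(y,u)<H(y,Ry)\le0$. If $y>y_1$, then $u>w_1$. For $k\le k_1$ we have $V_\varphi=0$, so $H=E<0$ by Step 4. Beyond the point where $k=k_1$, the function $H$ decreases and therefore stays negative.

\emph{Step 7: Points with $u<Ry$.} Let $(y,u)\in\mathcal D$ with $u<b:=Ry$, and suppose first that $y\le y_1$. We integrate $\partial_uH$ from $u$ to $b$, using~\eqref{eq:dH} where $k>k_1$ and Step 5 elsewhere. This gives
\begin{equation}\label{eq:loss}
H(y,u)\le E(y,b)+J,\qquad J=a^2b\int_{\{v\in[u,b]\,:\,w\le\ell\}}\frac{\varphi(w)-\psi(w)}{w^2}\,dv,
\end{equation}
where $w\ge b$ is defined by $bf(w)=z(v)$. The inequality is strict if $b<w_1$, since then $k>k_1$ near the diagonal. If $b\ge\ell$, then $J=0$, and $H(y,u)<0$ follows from~\eqref{eq:diag}, including in the case $b=a$.

If $b<\ell$, we change variables from $v$ to $w$. Since $v\le b\le w$, $b<1$, and $f$ is convex and decreasing,
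\[
\Big|\frac{dv}{dw}\Big|=b\,\ex^{v}|f'(w)|\le b\,\ex^{b}|f'(b)|=\frac{\ex^b-1-b}{b}\le(\ex-2)\,b .
\]
Let $\sigma=(1-\theta(b))(1-\omega(b))>0$. By Step 1, $\varphi-\psi\le3\sigma$ on $[b,\ell]$. Therefore
\[
J\le3(\ex-2)a^2\sigma\,b\Big(1-\frac b\ell\Big)\le\frac34(\ex-2)\,\ell\,a^2\sigma<\Big(1-\frac1\ex\Big)\ell\,a^2\sigma\le z_*a^2\sigma=-E(y,b).
\]
By~\eqref{eq:loss}, $H(y,u)<0$.

Finally, suppose that $y>y_1$. Then $V_\varphi(y,u)=0$. With $y'=\max\{u,w_1\}/R<y$, the sign of $\partial_yE$ gives $H(y,u)=E(y,u)<E(y',u)$. If $u\ge w_1$, then $(y',u)$ is on the diagonal, and $E(y',u)<0$. If $u<w_1$, then $y'=y_1$, and the case just treated gives $E(y_1,u)<s_*a^2V_\varphi(y_1,u)\le0$. This covers all of $\mathcal D$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have bounded the fraction of the population infected at the threshold time of the network SIR model, for reciprocal contacts and a vanishing initial infection. If the next-generation matrix has a single eigenvalue above one, the classical level $1-1/R_0$ is an upper bound, attained only by regular networks. If a second eigenvalue exceeds one, by however little, the best bound in terms of the two leading eigenvalues is the scalar final size. Particular networks with $\lambda_2>1$, such as regular ones, still satisfy the classical bound.

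Our proofs do not cover mitigation that varies in time, recovery rates that vary between nodes, or the threshold time of a model with a latent period. They also leave open whether Theorem~\ref{thm:general}\ref{it:interlace} remains true when its right-hand side exceeds one.

\end{document}
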